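# Time-Optimal Motion Planning for Discs among Curved Obstacles Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots with bounded speeds is a constant-rate system: the same velocities are available in every state. Krishna, Kumar, Somenzi, Touri, and Trivedi proved that reachability for constant-rate multi-mode systems is decidable when the obstacles are closed polytopes, and their argument also covers Euclidean speed limits. We show that, under such speed limits, curved obstacles destroy decidability. Consider unit discs that move in the plane at speed at most one, among static points, segments and circular arcs. It is undecidable whether the discs can reach their targets by a given deadline. The problem is $\Sigma^0_1$-complete when touching is forbidden and $\Pi^0_1$-complete when it is allowed. Both results also hold for a fixed, large number of discs if the obstacles may be algebraic arcs of bounded degree.

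## 1 Introduction

Motion planning is often split into two tasks: finding a collision-free path, and executing it within the limits of the vehicles. The first task has a complete algorithmic theory. Among semi-algebraic obstacles, the existence of a path is decidable in polynomial space [7], and in polynomial time for a fixed number of degrees of freedom [16]. For a team with a deadline, however, the two tasks interact, since the time that one robot loses depends on the paths of the others.

Constant-rate multi-mode systems [4] are a basic model of planning under limited dynamics. Krishna et al. [11] showed that their reach-avoid problem is undecidable for general polyhedral obstacles and decidable for closed ones. Their undecidability proof confines the system to lower-dimensional sets, where the modes cannot be mixed. Their decidability proof covers the open safety set by convex cells and observes that no cell needs to be visited twice. This bounds the number of steps in a plan. The observation applies to any convex set of rates, and so to polygons that translate among polygons under speed limits and a deadline. It is natural to ask for a similar bound when the robots and obstacles are round.

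Our key result is that no computable bound exists. For unit-speed unit discs among points, segments and circular arcs, it is undecidable whether a deadline can be met. In other words, the decision version of *minimum-makespan* motion planning is undecidable. This holds when grazing is forbidden, as in [11], and also when it is allowed, as is usual in computational geometry. With algebraic arcs of bounded degree, it holds for a fixed number of discs. The obstacles do not move, the rate set is convex, and the robots have no inertia or turning constraints.

For an introduction to optimal multi-robot planning we refer to Abrahamsen and Halperin [1]. Demaine et al. [9] proved that makespan minimization is NP-hard on grids, and doubted that the continuous version for discs is in NP. Agarwal et al. [3] proved NP-hardness for two squares in a rectilinear environment. De Berg et al. [5] use convex cells to obtain piecewise-linear schedules for squares. Reif and Sharir [14] proved PSPACE-hardness for a speed-limited body among moving obstacles in three dimensions. The earlier undecidability results closest to ours use finitely many modes in non-open safety sets [6, 11], or general semi-algebraic action constraints [18]. We know of no earlier undecidability result for the makespan problem.

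The proof draws on Richardson's encoding of Diophantine equations by trigonometric functions [15] and on computation by integrators [17]. Enforcing equations by a mechanism goes back to Kempe's linkages (see [10]). Small displacements of packed pieces encode variables in [2], Taylor approximation of curved constraints is used in [13], and equilibrium stresses are a standard tool for disc packings [8].

## 2 Motivating Example

Consider a robot that runs around a fixed centre, at polar angle $\theta$ and radius $1/(1+z)$. We call $z$ its *lane*. If its speed is at most one, then $\dot\theta\le 1+z$.

Now take two such robots. Suppose that a constraint on positions makes their lanes opposite, say $u$ and $-u$, and write their angles as $\sigma+v$ and $\sigma-v$. The two speed limits give
$$\dot\sigma+|\dot v-u|\le 1 .$$
If $\sigma$ must advance by $T$ within time $T+\eta$, then $\int|\dot v-u|\,dt\le\eta$. A tight deadline therefore turns the pair into an integrator. A further constraint $u=f(v)$, which again mentions only positions, forces the pair to follow the equation $\dot v=f(v)$ approximately.

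Changing lanes costs time, but the cost is quadratic in $\dot u$. It becomes negligible when the signals $u$ and $v$ are scaled down. We let all signals shrink as the robots approach one special configuration, so that an unbounded search for a solution of a Diophantine equation fits into finite time.

The constraints on positions must then be enforced by collision avoidance alone. For this we surround the robots with a circuit of further discs that push one another along curved walls.

## 3 Problem Formulation

**Configurations and Runs.** We write $|\cdot|$ for the Euclidean norm. A *configuration* of $n$ robots is a point $p=(p_1,\dots,p_n)\in(\mathbb R^2)^n$. A *run* of duration $T$ is a map $p:[0,T]\to(\mathbb R^2)^n$ in which every $p_i$ is $1$-Lipschitz.

**Obstacles and Safety.** An *obstacle set* is a compact semi-algebraic set $\mathcal O\subset\mathbb R^2$, given by a formula with rational coefficients. A configuration of unit discs is *safe* if
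$$|p_i-p_j|>2\quad(i\ne j),\qquad \operatorname{dist}(p_i,\mathcal O)>1\quad(1\le i\le n).$$
It is *weakly safe* if the corresponding non-strict inequalities hold. A run is (weakly) safe if all its configurations are.

**Definition 1 (Reachability with a deadline).** Given $n$, an obstacle set $\mathcal O$, rational configurations $p_s,p_t$, and a rational $T>0$, the problem $\mathrm{Reach}$ asks for a safe run from $p_s$ to $p_t$ of duration at most $T$. The problem $\mathrm{WeakReach}$ asks for a weakly safe one.

With time as an extra variable, $\mathrm{Reach}$ is a reach-avoid problem with an open safety set. Its constant rate set is $\mathbb D^n\times\{1\}$, where $\mathbb D$ is the closed unit disc. Our main result is the following.

**Theorem 1.** *$\mathrm{Reach}$ is $\Sigma^0_1$-complete and $\mathrm{WeakReach}$ is $\Pi^0_1$-complete. Both statements remain true under either one of the following restrictions.*

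- *(a) The obstacle set is a finite union of points, segments and circular arcs.*
- *(b) The number of discs is a suitable constant, and the obstacle set is a union of a bounded number of points and algebraic arcs of bounded degree.*

We use two classical results. The first is Tarski's decision procedure for the first-order theory of the reals. The second is the Davis–Putnam–Robinson–Matiyasevich theorem.

**Theorem 2 ([12]).** *There is an integer polynomial $Q(c,\nu_1,\dots,\nu_k)$ such that the set of $c\in\mathbb N$ for which $Q(c,\cdot)$ has a zero in $\mathbb Z^k$ is $\Sigma^0_1$-complete.*

## 4 Semi-Decidability

This section proves the upper bounds of Theorem 1. The first one is the bounded-step search of [11].

**Lemma 1.** *$\mathrm{Reach}$ is in $\Sigma^0_1$ and $\mathrm{WeakReach}$ is in $\Pi^0_1$.*

*Proof.* By waiting at the target, we may take all durations to be exactly $T$.

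A safe run is a compact curve in an open set. Its linear interpolation at times $0,T/q,\dots,T$ is again a run, and is safe for large $q$. For each $q$, the existence of such a piecewise-linear safe run is a first-order sentence over the reals. This proves the first claim.

A weakly safe run gives, for every $q$, weakly safe configurations $p_s=p^0,\dots,p^q=p_t$ in which each disc moves at most $T/q$ per step. Conversely, suppose that such sequences exist for every $q$. By the Arzelà–Ascoli theorem, their linear interpolations have a subsequence that converges uniformly to a run. This run is weakly safe because the weakly safe set is closed. The condition is decidable for each $q$, which proves the second claim. ∎

## 5 Undecidability

The reduction has two stages. The first concerns $m$ point robots, each in its own copy of the plane, with joint position $x\in(\mathbb R^2)^m$. They do not collide, but are subject to one polynomial inequality. For an even integer $M$, a polynomial $F$ and a radius $\rho$, put
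$$S^\pm(F,\rho)=\{x:\ |x|\le\rho,\ F(x)\le\pm|x|^M\}.$$
The difference between $S^-$ and $S^+$ will absorb the errors of the second stage. A run of point robots is *aligned* if the second coordinate of each robot is $\frac1{100}$-Lipschitz.

**Proposition 1.** *Let $P$ be an integer polynomial in $k$ variables of degree at most $d$, where $d\ge1$. One can compute*

- *an integer $m$ and an even integer $M\ge4$, both depending only on $k$ and $d$;*
- *rational polynomials $F_0,F_1$ on $(\mathbb R^2)^m$ with no terms of degree at most $2$, and a rational $\delta>0$;*
- *for each rational $r\in(0,\delta]$, rational points $x_s,x_t$ of norm at most $4mr$;*

*such that the following hold.*

1. *If $P$ has no integer zero, there is an aligned run of duration $r$ from $x_s$ to $0$ in $S^-(F_0,4mr)$. If $P$ has one, there is no run of duration at most $r$ from $x_s$ to $0$ in $S^+(F_0,\delta)$.*
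2. *If $P$ has an integer zero, there is an aligned run of duration less than $2r$ from $x_s$ to $x_t$ in $S^-(F_1,4mr)\setminus\{0\}$. If $P$ has none, there is no run of duration at most $2r$ from $x_s$ to $x_t$ in $S^+(F_1,\delta)\setminus\{0\}$.*

The second stage enforces the inequality with discs.

**Proposition 2.** *Let $F$ be a rational polynomial on $(\mathbb R^2)^m$ with no terms of degree at most $2$, let $M\ge4$ be even, and let $\delta>0$ be rational. One can compute an integer $n$, an obstacle set made of points, segments and circular arcs, a rational $\delta'>0$, and a polynomial map $\Lambda:(\mathbb R^2)^m\to(\mathbb R^2)^n$ with rational coefficients, such that the following hold.*

1. *$\Lambda$ maps every aligned run in $S^-(F,\delta')$ to a weakly safe run. The image is safe if the given run avoids $0$.*
2. *Let $|x_s|,|x_t|\le\delta'$. Every weakly safe run from $\Lambda(x_s)$ to $\Lambda(x_t)$ yields a run of the same duration from $x_s$ to $x_t$ in $S^+(F,\delta)$. The latter avoids $0$ if the former is safe.*

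*If algebraic arcs are allowed, then $n$ can be made to depend only on $m$ and $M$, and the number and degrees of the obstacles can be bounded in terms of $m$ and $M$.*

The two propositions are proved in Appendices A and B.

*Proof of Theorem 1.* Lemma 1 gives membership. For hardness, apply Proposition 1 to $P=Q(c,\cdot)$, with $Q$ from Theorem 2 and $d=\deg Q$. Apply Proposition 2 to $F_1$, and choose a rational $r\in(0,\delta]$ with $4mr\le\delta'$. Then a safe run from $\Lambda(x_s)$ to $\Lambda(x_t)$ of duration at most $2r$ exists if and only if $P$ has an integer zero.

Do the same with $F_0$. A weakly safe run from $\Lambda(x_s)$ to $\Lambda(0)$ of duration at most $r$ exists if and only if $P$ has no integer zero. This proves (a). Since $m$ and $M$ do not depend on $c$, the last assertion of Proposition 2 gives (b). ∎

**Corollary 1.** *Under either restriction of Theorem 1, no computable function of the instance bounds the number of straight steps needed to solve a positive instance of $\mathrm{Reach}$.*

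*Proof.* Such a bound would turn the search in Lemma 1 into a decision procedure. ∎

## 6 Conclusion

For constant-rate systems among closed polytopes, convex cells provide a termination test for bounded-step planning. We showed that for speed-limited discs among circular arcs there is no complete termination test, and no exact decision procedure for meeting a deadline. The same problem without the deadline is decidable.

The result concerns exact deadlines and does not rule out approximation. Our construction uses curved walls and many discs. It does not settle the case of discs among polygons, the case of two or three discs, or the minimization of total path length.

## A Proof of Proposition 1

In this appendix, the constants in $O(\cdot)$ depend only on $P$ and $d$, and in particular not on $r$. They come from explicit estimates and from Taylor remainders of explicit semi-algebraic functions, so they are computable. We take $\delta$ small enough in terms of these constants.

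### A.1 Reduction

**The test function.** For $X\in\mathbb R^{k+1}$ and $W\in\mathbb C^{k+1}$, indexed from $0$, let $\tilde P(X)=X_0^dP(X_1/X_0,\dots,X_k/X_0)$ and
$$H(X,W)=\tilde P(X)^2+(X_0-6)^2+C(1+|X|^2)^d\sum_{j=0}^k|W_j-1|^2 .$$
Put $h(X)=H(X,(e^{iX_0},\dots,e^{iX_k}))$. The next lemma is a variant of Richardson's construction [15].

**Lemma 2.** *One can compute an integer $C$ with the following property. If $P$ has an integer zero, then $h(X^*)<1/4$ for some $X^*$. Otherwise $h\ge2$ everywhere.*

*Proof.* For an integer zero $\nu$, the point $X^*=2\pi(1,\nu)$ gives $h(X^*)=(2\pi-6)^2<1/4$.

Conversely, compute an integer $C'\ge1$ such that $|\nabla\tilde P|\le C'(1+|X|^2)^{d/2}$ on the unit ball around any $X$, and put $C=5C'^2$. Suppose that $h(X)<2$, and let $2\pi\nu$ be a nearest point of $2\pi\mathbb Z^{k+1}$. Since $|e^{is}-1|\ge2|s|/\pi$ for $|s|\le\pi$, we have
$$|X-2\pi\nu|<C'^{-1}(1+|X|^2)^{-d/2}\le1 .$$
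Together with $|X_0-6|<\sqrt2$, this gives $\nu_0=1$. Hence
$$(2\pi)^d|P(\nu_1,\dots,\nu_k)|=|\tilde P(2\pi\nu)|\le|\tilde P(X)|+1<2\pi,$$
and the integer $P(\nu_1,\dots,\nu_k)$ is zero. ∎

**Variables.** A variable $a>0$ serves as a countdown. For $0\le j\le k$ let $q_j=3j+2$, and take variables $V_j,W_j,Z_j\in\mathbb C$ and $X_j,Y_j\in\mathbb R$. There is one more real variable $y$. We will simulate the differential equations
$$\dot V_j=ia^{-q_j}V_j,\qquad \dot X_j=Y_j,\qquad \dot W_j=iY_jW_j \tag{1}$$
under the constraints
$$|V_j|^2=1,\qquad |W_j|^2=1,\qquad X_j=\operatorname{Im}V_j/a,\qquad W_j-1=X_jZ_j. \tag{2}$$
The oscillators $V_j$ make $X$ sweep $\mathbb R^{k+1}$, and $W_j$ computes $e^{iX_j}$. The last constraint resets $W_j$ whenever $X_j=0$, so that old errors do not accumulate.

Let $U$ be the vector of real components of $(V,X,W)$. We write (1) as $\dot U=G$, where $G$ is polynomial in $1/a$, $U$ and $Y$.

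The *nominal solution* is defined for $0\le t<r$ by $a=r-t$ and
$$V_j=\exp\Big(i\int_a^r s^{-q_j}ds\Big),\quad X_j=\frac{\operatorname{Im}V_j}a,\quad Y_j=\dot X_j,\quad W_j=e^{iX_j},\quad Z_j=i\int_0^1e^{isX_j}ds .$$
It satisfies (1) and (2). These functions and $h(X)$, with their first two time derivatives, are $O(a^{-D})$ for $D=3q_k+2d+2$. We put
$$K=2D+2d+5,\qquad E=K+2d,\qquad\text{so that}\quad 2(K-D-2)=E+1. \tag{3}$$

**Robots.** There are three kinds of robots, and $m$ is their total number.

- Two *clocks* $A$ and $B$ have first coordinates $-a$ and $b$.
- Each real component of $(Y,Z,y)$ has a *register*, whose first coordinate is $a^K$ times that component.
- Each component of $U$ has a pair of *runners*, at positions $\chi(\theta^+,z^+)$ and $\chi(\theta^-,z^-)$. The value of the component is $a^{-K}(\theta^+-\theta^-)/2$.

Here $\chi$ is the Taylor polynomial of degree $E+1$ at the origin of the map
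$$(\theta,z)\mapsto(0,1)+\frac{(\sin\theta,-\cos\theta)}{1+z}.$$
It has rational coefficients, fixes $0$, and has the identity as its derivative there. So $(\theta,z)$ are analytic semi-algebraic functions of the position, with rational Taylor coefficients. The squared speed of a runner is
$$\big(1+O(|(\theta,z)|^{E+1})\big)\left(\frac{\dot\theta^2}{(1+z)^2}+\frac{\dot z^2}{(1+z)^4}\right). \tag{4}$$
Every small configuration $x$ with $a>0$ now assigns values to all the variables.

**Constraints.** For each pair of runners we impose
$$\theta^++\theta^-=-2a,\qquad z^\pm=a^E\pm u,\qquad\text{where } u:=a^KG-Ka^{K-1}U \tag{5}$$
is read in the corresponding component. Put $\beta=b+a-a^{E+1}$. *System 0* consists of (2), (5) and
$$\beta=0,\qquad H(X,W)=1+35y^2. \tag{6}$$
*System 1* consists of (2), (5) and
$$\beta\cdot\big(H(X,W)-1+y^2\big)=0. \tag{7}$$
All these equations constrain positions only. In System 0, a small value of $H$ blocks the run. In System 1, it releases the clock $B$.

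Write each equation with zero on the right and multiply it by $a^L$. For a suitable $L$ depending only on $k$ and $d$, each left side becomes a function $g$ that is $a^2$ times an analytic function of $x$ near $0$. Its Taylor coefficients are rational. Let $M=2(L+E+3)$, let $\hat g$ be the Taylor polynomial of $g$ of degree $M$, and let $N=(a^2+b^2)^{1/2}$. For $\iota\in\{0,1\}$ define
$$F_\iota=\sum_{g\text{ in System }\iota}\hat g^{\,2}+2|x|^M-(4mN)^M .$$
This is a rational polynomial with no terms of degree at most $2$.

**Start and target.** In the configurations that we construct, clocks and registers have second coordinate $0$, and the runners are placed according to (5).

The point $x_s$ encodes $a=r$, $\beta=0$, $y=1$, and the initial nominal values
$$V_j=W_j=1,\qquad X_j=0,\qquad Y_j=r^{-q_j-1},\qquad Z_j=i.$$
It is rational and has norm at most $4mr$. It satisfies both systems, since $H=36$ there. In $x_t$, the clock $B$ is at $(r,0)$ and all other robots are at $0$.

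### A.2 Correctness of the Reduction

**Lemma 3.** *Fix $\iota\in\{0,1\}$.*

1. *Let $|x|\le4m\delta$. If all functions $g$ of System $\iota$ vanish at $x$, and every robot is within $2N$ of the origin, then $F_\iota(x)\le-|x|^M$.*
2. *If $x\in S^+(F_\iota,\delta)$, then $|x|\le4mN$. If in addition $a>0$ and $|b|\le a$, then every equation of System $\iota$ holds with error $O(a^{E+3})$.*

*Proof.* In the first case, $\hat g=O(|x|^{M+1})$ and $4mN\ge2|x|$. So $F_\iota\le(3-2^M)|x|^M\le-|x|^M$.

In the second case, $\sum\hat g^2+|x|^M\le(4mN)^M$. So $|x|\le4mN$ and $g=O(N^{L+E+3})$. Now use $N\le2a$ and divide by $a^L$. ∎

**Lemma 4.** *Let the robots encode the nominal solution with $\beta=0$, and let $y$ be a $C^1$ function with $y,\dot y=O(a^{-D})$. Then all speeds are at most one, the motion is aligned, and every robot stays within $2a$ of the origin.*

*Proof.* The clocks have speeds $1$ and $1-(E+1)a^E$. The registers have positions and speeds $O(a^{K-D-1})$.

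For the runners, $\theta^\pm=-a\pm a^KU$, and $u$ is the time derivative of $a^KU$. Therefore
$$\dot\theta^\pm=1\pm u=1+z^\pm-a^E,\qquad \dot z^\pm=O(a^{K-D-2}).$$
By (3) and (4), the squared speed is $1-2a^E+O(a^{E+1})<1$. The position is $(-a,0)+O(a^2)$, and the velocity is $(1,0)+O(a)$. ∎

**Lemma 5 (Sweeping).** *Let $I$ be an interval of length $\lambda\le\delta$, let $a:I\to[\lambda/2,2\lambda]$ be $1$-Lipschitz, and let $\dot\varphi_j=a^{-q_j}$. If $|X^*_j|\le1/(2\lambda)$ for all $j$, then there is one time in $I$ at which $\sin\varphi_j/a=X^*_j+O(\lambda)$ for all $j$.*

*Proof.* We choose nested intervals $I_j$ of length $\lambda^{3j+1}$, starting with $I_0=I$. On $I_j$ the phase $\varphi_j$ grows by at least $2^{-q_j}/\lambda\ge2\pi$. So $\sin\varphi_j/a$ takes the value $X_j^*$ at some time in $I_j$. Let $I_{j+1}\subset I_j$ contain this time and have length $\lambda^{q_j+2}$. The function is $O(\lambda^{-q_j-1})$-Lipschitz, so it equals $X^*_j+O(\lambda)$ on $I_{j+1}$. Any time in $I_{k+1}$ works. ∎

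Now consider an arbitrary run in $S^+(F_\iota,\delta)$ from $x_s$ to $0$ or to $x_t$. Let $t^*$ be the first time at which $|\beta|\ge a^{E+1}$. This inequality holds whenever $a=0$, so $t^*$ exists and $a>0$ on $[0,t^*)$. On $[0,t^*]$ we have $|\beta|\le a^{E+1}$, and hence $|b|\le a$. By Lemma 3,
$$\text{either } x(t^*)=0,\qquad\text{or } a>0\text{ and }|\beta|=a^{E+1}\text{ at time }t^*. \tag{8}$$
The next lemma says that the simulation is accurate as long as the clock $A$ has lost little time.

**Lemma 6 (Tracking).** *Let $t_2\le t^*$ and $\lambda=a(t_2)>0$, and suppose that $t_2\le r-\lambda+2\lambda^{E+1}$. Put $t_1=\max(0,t_2-\lambda)$ and $I=[t_1,t_2]$. Then on $I$ we have $a\in[\lambda/2,2\lambda]$ and*
$$X_j=\frac{\sin\varphi_j}a+O(\lambda),\qquad H(X,W)=h(X)+O(\lambda),$$
*for some functions $\varphi_j$ with $\dot\varphi_j=a^{-q_j}$.*

*Proof.* The speed limit of $A$ gives $1+\dot a\ge0$ almost everywhere, and
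$$\int_0^{t_2}(1+\dot a)\,dt=t_2+\lambda-r\le2\lambda^{E+1}. \tag{9}$$
Hence $a\in[\lambda/2,2\lambda]$ on $I$. By Lemma 3, $|x|=O(\lambda)$ on $I$, and all equations hold there with error $O(\lambda^{E+3})$.

Fix a pair of runners, and write $\theta^\pm=\sigma\pm v$, so that $v=a^KU$. By (4) and (5), their speed limits give $\dot\theta^\pm\le1\pm u+O(\lambda^E)$. Thus
$$|\dot v-u|\le1-\dot\sigma+O(\lambda^E).$$
At both ends of $I$ we have $\sigma=-a+O(\lambda^{E+3})$. Integrating and using (9) gives $\int_I|\dot v-u|=O(\lambda^{E+1})$. Next,
$$a^K(\dot U-G)=(\dot v-u)-K(1+\dot a)\,v/a,$$
and $v/a=O(1)$. By (3) and (9),
$$\int_I|\dot U-G|\,dt=O(\eta),\qquad\text{where }\eta=\lambda^{2d+1}. \tag{10}$$

By (10), the function $V_j\exp(-i\int_{t_1}^t a^{-q_j})$ varies by $O(\eta)$ on $I$. Also $|V_j|=1+O(\eta)$. So $V_j=e^{i\varphi_j}+O(\eta)$ for a suitable $\varphi_j$, and (2) gives the formula for $X_j$. In particular, $X=O(1/\lambda)$.

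Each $X_j$ vanishes somewhere on $I$. If $t_1=0$, it vanishes at the start. Otherwise $I$ has length $\lambda$, and Lemma 5 with $X^*=\pm(1,\dots,1)$ shows that $X_j$ changes sign. At a zero of $X_j$, the last equation of (2) gives $W_j=1+O(\eta)$. Moreover,
$$\frac d{dt}\big(W_je^{-iX_j}\big)=e^{-iX_j}\Big((\dot W_j-iY_jW_j)-iW_j(\dot X_j-Y_j)\Big),$$
and $W_j=O(1)$. So (10) yields $W_j=e^{iX_j}+O(\eta)$ throughout $I$. It follows that $H(X,W)-h(X)=O(\lambda^{-2d}\eta)=O(\lambda)$. ∎

*Proof of Proposition 1.* We check the four assertions in turn.

*System 0, no zero.* Here $h\ge2$. Follow the nominal solution with $\beta=0$ and $y=\sqrt{(h(X)-1)/35}$. Then $y(0)=1$ and $y,\dot y=O(a^{-D})$. By Lemmas 3 and 4, this is an aligned run in $S^-(F_0,4mr)$ that arrives at $0$ at time $r$.

*System 0, a zero exists.* Suppose that a run in $S^+(F_0,\delta)$ reaches $0$ by time $r$. The clock $A$ must then have $a=r-t$. Equation (6) excludes the second case of (8), so $t^*=r$. Lemma 6 thus applies with $t_2=r-\lambda$ for every small $\lambda>0$.

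Take $X^*$ from Lemma 2. For sufficiently small $\lambda$, Lemmas 5 and 6 give a time at which $h(X)<1/4$ and $H(X,W)<1/2$. But (6) gives $H(X,W)\ge1-O(\lambda^{E+3})$, a contradiction.

*System 1, a zero exists.* By Lemmas 2 and 5, there are arbitrarily small $\lambda\in(0,r/2)$ such that, at $a=\lambda$, the nominal solution has $h(X)<1/4$ and $|X|\le|X^*|+1$. Follow the nominal solution with $\beta=0$ up to this point. Meanwhile, change $y$ linearly in time from $1$ to the final value of $\sqrt{1-h(X)}$. Lemma 4 applies, because $\dot y=O(1/r)=O(1/a)$. This phase takes time $r-\lambda$.

The second factor of (7) is now zero. Freeze $X,W,Y,Z,y$, and move $B$ at unit speed from $b=-\lambda+\lambda^{E+1}$ to $b=r$. During this move, decrease $a$ linearly from $\lambda$ to $0$, and set
$$V_j=\pm\sqrt{1-a^2X_j^2}+iaX_j,$$
with the sign inherited from the first phase. The equations of System 1 continue to hold while $a>0$, and all functions $g$ vanish when $a=0$.

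Every robot other than $B$ stays within $2a$ of the origin, and its position has derivative $O(1)$ with respect to $a$. Its speed is therefore $O(\lambda/r)$, which is below $1/100$ for small $\lambda$. By Lemma 3, we obtain an aligned run to $x_t$ in $S^-(F_1,4mr)\setminus\{0\}$. Its duration is $2r-\lambda^{E+1}$.

*System 1, no zero.* Suppose that a run in $S^+(F_1,\delta)\setminus\{0\}$ reaches $x_t$ by time $2r$. By (8), at time $t^*$ we have $\lambda=a>0$ and $|\beta|=\lambda^{E+1}$. The clock $B$ still needs time at least $r-b\ge r+\lambda-2\lambda^{E+1}$. Hence Lemma 6 applies with $t_2=t^*$.

At that time, (7) gives $H(X,W)\le1+O(\lambda^2)$. So $h(X)\le1+O(\lambda)<2$, which contradicts Lemma 2. ∎

## B Proof of Proposition 2

The notation of this appendix is independent of Appendix A. We build a *home configuration* of touching discs, from which each disc can move only slightly. The displacements of $m$ *key discs* represent $x$. The other discs transmit these displacements, through a circuit, to a disc that presses against a fixed point.

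### B.1 Reduction

**Circuit.** Let $\ell_1,\dots,\ell_J$ be all the nonzero linear forms on $\mathbb R^{2m}$ with integer coefficients in $[-M,M]$. Their sum is zero. For $2\le\mu\le M$, the powers $\ell_j^\mu$ span the homogeneous polynomials of degree $\mu$. Indeed, a linear functional that kills all these powers defines a form of degree $\mu$ that vanishes on the grid $\{-M,\dots,M\}^{2m}$, and so it is zero.

Four wires leave each of $m$ *key* nodes. Each of these $4m$ wires is split into $J$ wires by a tree of *forks*. For each $j$, a tree of *adders* joins the $j$-th copies into one wire, the $j$-th *tuning wire*. A last tree of adders joins the tuning wires and leads to the *stop*.

Draw this acyclic circuit with polygonal wires, rational vertices and rational edge lengths, using the following directions of travel.

| Node | Incoming directions | Outgoing directions |
|---|---|---|
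| key | none | $(\pm1,0),\ (0,\pm1)$ |
| fork | $(1,0)$ | $(12/13,5/13),\ (0,1)$ |
| adder | $(1,0),\ (0,1)$ | $(3/5,4/5)$ |
| stop | $(1,0)$ | none |

Each slanted edge is short and is followed by a turn to direction $(1,0)$. All other edges are axis-parallel, and all other turns are right angles. We route the wires in general position, so that they meet only in right-angled *crossings*. Crossings and *bends* also count as nodes. We give every wire at least two bends, and make the first node after each key a bend. Any two edges at a node form an angle greater than $67^\circ$.

**Discs.** Let $\alpha=2\arctan(1/100)<0.02$. Its sine and cosine are rational. Scale the drawing by a large rational factor, to be fixed later, so that each edge length is a multiple of $4\cos\alpha$.

Replace an edge with unit direction $d$ by a zigzag with an even number of steps of length $2$. The step directions are $d$ rotated alternately by $\alpha$ and $-\alpha$. Each zigzag starts with rotation $\alpha$, except after a crossing, where it starts parallel to the preceding step of the same wire. Centre a unit disc at every vertex. The discs that are not at nodes are called *inner*.

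All centres are rational, and only consecutive discs touch. To see this, consider three cases.

- Non-consecutive centres on one edge are at least $4\cos\alpha>2$ apart.
- Take centres on two edges with a common node, other than the node itself. They are at distance at least $2$ from the node and subtend an angle greater than $67^\circ-2\alpha>60^\circ$ there. So they are more than $2$ apart.
- Centres on disjoint edges are far apart when the scale factor is large.

For a key disc, $x_i$ is its displacement expressed in the frame $(3/5,4/5),(-4/5,3/5)$.

**Gaps.** Consider a step with unit direction $e$ from a disc with displacement $w'$ to a disc with displacement $w$. The two discs have disjoint interiors exactly when the *gap*
$$e\cdot(w-w')+|w-w'|^2/4$$
is non-negative. We assign this gap to the second disc, and call $e$ its *normal*.

Each disc with exactly one incoming step also receives a *wall gap* $\nu\cdot w$, with normal $\nu$. It will be enforced by an obstacle. For an inner disc or a bend, with incoming direction $e$ and outgoing direction $o$, the vectors $e$ and $o$ are independent, and we put
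$$\nu=o-\gamma e .$$
The *gain* $\gamma$ is $1$ for inner discs and an adjustable positive rational at bends. At forks and at the stop we put $\nu=(-1,1)$.

The stop has outgoing direction $o=(0,1)$. We place a point obstacle at its home centre plus $o$. The interior of the stop disc avoids this point exactly when
$$\Psi:=o\cdot w-|w|^2/2\le0 .$$

Every non-key disc now has two gaps, with independent normals $n_1,n_2$. Each of its outgoing directions has the form
$$o=\beta_1n_1+\beta_2n_2. \tag{11}$$
Here $\beta_1,\beta_2>0$, except at a crossing, where the outgoing directions are $n_1$ and $n_2$ themselves. Let $g$ be the vector of all gaps.

**Lemma 7.** *The pair $(x,g)$ is a system of analytic semi-algebraic coordinates near the home configuration, and the inverse map has rational Taylor coefficients. In these coordinates, $\partial\Psi/\partial g_i>0$ near $0$ for every gap $g_i$.*

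*Proof.* Linearize at the home configuration. Call $o\cdot w$ the *signal* on an outgoing step. A disc satisfies $n_i\cdot w=s_i+g_i$ for $i=1,2$, where $s_i$ is the incoming signal, or $0$ for a wall. By (11), its outgoing signal is
$$\beta_1(s_1+g_1)+\beta_2(s_2+g_2).$$
The two signals at a crossing do not interact, and the circuit is acyclic. So $(x,g)$ determines all signals, and then all displacements. The dimensions agree, and the inverse function theorem applies to this polynomial map with rational coefficients.

The linear part of $\Psi$ is the outgoing signal of the stop. Every wire leads to the stop, so every gap enters this signal with a positive coefficient. ∎

Put $\Phi(x)=\Psi(x,0)$. It measures the push on the stop when all gaps are closed. We will arrange that
$$\Phi(x)=F(x)+O(|x|^{M+1}). \tag{12}$$

**Gains.** Work to first order with $g=0$. The $4m$ signals leaving the keys form a basis of the linear forms, together with its negatives. So each $\ell_j$ is a combination of these signals with strictly positive rational coefficients.

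Give the first bend after each key the same gain $\gamma_0$. Choose the other gains, independently of $\gamma_0$, so that the first edge of the $j$-th tuning wire carries $\gamma_0\ell_j$, and the signal of the stop is $\gamma_0\sum_j\ell_j=0$. This is possible because each wire has a further bend that can multiply its signal by any positive rational. Then $\Phi$ has no constant or linear term.

Suppose that each key has a velocity of norm at most one, with second coordinate at most $1/100$ in absolute value in its frame. Each signal leaving a key changes at rate at most $4/5+\alpha+1/100<0.83$. The inner discs on these first edges then have speed at most $0.83/\cos\alpha$. As $\gamma_0\to0$, the speed bound for the first bend tends to at most $0.83/\cos2\alpha$, and all later speeds are $O(\gamma_0)$.

Fix $\gamma_0$ so that, in this linearization, all non-key discs have speed at most $0.9$, and those after the first bends have speed at most $0.1$. This choice depends neither on $F$ nor on the scale factor.

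### B.2 Curved Walls

When $g=0$, the inner discs of an edge all move parallel to the edge by exactly the same amount. We now curve some of their walls.

A *cam* is an inner disc whose home centre is off the edge and whose two neighbours are inner. Write its displacement as $(\xi,\zeta)$, with $\xi$ along the edge and $\zeta$ pointing away from it. We replace its wall gap, a positive multiple of $-\zeta$, by
$$\tau\xi-\zeta+\kappa(\xi^2+\zeta^2),\qquad \tau\in\{0,1,-1\},\quad \kappa\in\mathbb Q,\quad|\kappa|\le1/4 . \tag{13}$$
Equation (11) holds with $\beta_1=(1-\tau\tan\alpha)/(1+\tau\tan\alpha)$ and $\beta_2=(1+\beta_1)\sin\alpha$. Both are positive, so Lemma 7 remains valid.

When $g=0$, the vanishing of (13) defines $\zeta=\zeta(\xi)$. The discs before and after the cam move along the edge by
$$s=\xi+\psi(\zeta),\qquad s'=\xi-\psi(\zeta), \tag{14}$$
where
$$\psi(\zeta)=2\cos\alpha-\sqrt{4-(2\sin\alpha+\zeta)^2}=\psi_1\zeta+\psi_2\zeta^2+\psi_3\zeta^3+\cdots$$
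has rational coefficients and $\psi_1=\tan\alpha$. We call the germ $s\mapsto s'$ the *transfer map* of the cam. Transfer maps of successive cams compose.

A *block* is either one cam with $\tau=0$, or a cam with $\tau=1$ followed by a cam with $\tau=-1$. Its transfer map has derivative $1$ at $0$. Inserting blocks on tuning wires leaves the linearized motion unchanged outside the blocks, and at most doubles the speeds inside them. So the bound $0.9$ is preserved. Let $\mathcal T$ be the monoid generated by the transfer maps of blocks.

**Lemma 8.** *For every $\mu\ge2$ and $c\in\mathbb Q$, the monoid $\mathcal T$ contains a map $s+cs^\mu+O(s^{\mu+1})$.*

*Proof.* Let $\mathcal Z_\mu$ be the set of such $c$. It is an additive submonoid of $\mathbb Q$.

For $f=c_1s+c_2s^2+c_3s^3+\cdots$, put $\mathcal S(f)=c_3/c_1-(c_2/c_1)^2$. This is one sixth of the Schwarzian derivative at $0$, and it satisfies
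$$\mathcal S(f_2\circ f_1)=f_1'(0)^2\,\mathcal S(f_2)+\mathcal S(f_1).$$
In particular, both $\mathcal S$ and $c_2$ are additive on $\mathcal T$. If a cam has $\psi(\zeta(\xi))=A\xi+B\xi^2+C\xi^3+\cdots$, then by (14) its transfer map $f$ satisfies
$$(1+A)^2\mathcal S(f)=-\frac{2C}{1-A^2}-\frac{4AB^2}{(1-A^2)^2}. \tag{15}$$

*Degree 2.* For $\tau=0$ we have $A=C=0$ and $B=\psi_1\kappa$. So $f=s-2\psi_1\kappa s^2+\cdots$ and $\mathcal S(f)=0$. Composing such cams gives every rational $c_2$, with $\mathcal S=0$.

*Degree 3.* For $\tau=1$ we have $\zeta=\xi+2\kappa\xi^2+4\kappa^2\xi^3+\cdots$. Hence
$$A=\psi_1,\qquad B=2\psi_1\kappa+\psi_2,\qquad C=4\psi_1\kappa^2+4\psi_2\kappa+\psi_3 .$$
Consider the block with parameters $(\tau,\kappa)$ equal to $(1,\kappa)$ and then $(-1,0)$. By (15), its value of $\mathcal S$ is a rational quadratic polynomial $R(\kappa)$ with negative leading coefficient.

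Reversing the order of the cams in a block and negating each $\tau$ gives another block. By (14), this replaces $f(s)$ by $-f^{-1}(-s)$, which negates $\mathcal S$. So $\mathcal S(\mathcal T)$ is a subgroup of $\mathbb Q$. Choose a rational $\kappa$ with $|\kappa|<1/4$ and $R'(\kappa)\ne0$. The subgroup contains
$$R(\kappa+t)-R(\kappa-t)=2tR'(\kappa)$$
for all small rational $t$, so it equals $\mathbb Q$. Cancelling $c_2$ by cams with $\tau=0$ gives $\mathcal Z_3=\mathbb Q$.

*Degree $\mu\ge4$.* We use induction and a standard commutator argument for nilpotent groups. Work in the group of rational series $s+O(s^2)$ under composition, modulo $s^{\mu+1}$. The elements $s+cs^\mu$ are central, and we identify each of them with $c$.

Let $c\in\mathbb Q$. By induction, $\mathcal T$ contains maps $f_1=s+cs^2+\cdots$ and $f_2=s+s^{\mu-1}+\cdots$. Direct expansion shows that their commutator is the central element $(3-\mu)c$. By cancelling one degree at a time, we also find $\bar f_i\in\mathcal T$ such that $f_i\circ\bar f_i$ is a central element $z_i\in\mathcal Z_\mu$. The composition $f_1^qf_2^q\bar f_1^{\,q}\bar f_2^{\,q}$ shows that
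$$q^2(3-\mu)c+q(z_1+z_2)\in\mathcal Z_\mu\qquad(q\ge1).$$
Taking $c=\pm1$ and $q$ large shows that $\mathcal Z_\mu$ has elements of both signs. A submonoid of $\mathbb Q$ with this property is a group, since any two rationals of opposite signs have a positive integer combination equal to zero. Taking $q=1$ and subtracting $z_1+z_2$ now gives $(3-\mu)c\in\mathcal Z_\mu$ for every rational $c$. ∎

**Lemma 9.** *One can compute a scale factor and a choice of cams for which (12) holds.*

*Proof.* When $g=0$, each edge has a transfer map from the displacement of its first inner disc to that of its last. The remaining equations do not involve the number of inner discs. So $\Phi$ depends on these transfer maps, but not on the scale factor. We may therefore choose the cams first, and then scale the drawing to make room for them.

Let $f_j\in\mathcal T$ be the current transfer map on the first edge of the $j$-th tuning wire. Its input is $\gamma_0\ell_j(x)/\cos\alpha+O(|x|^2)$. Replacing each $f_j$ by $f_j+t_j$ in the equations gives an analytic function $\Phi(x,t)$. To first order, $t_j$ adds $t_j\cos\alpha$ to the signal. So $\omega_j=\partial\Phi/\partial t_j(0,0)$ is a positive rational.

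Append to each of these edges a sequence of blocks with transfer map $s+c_js^\mu+O(s^{\mu+1})$. This amounts to substituting
$$t_j=c_j\big(\gamma_0\ell_j(x)/\cos\alpha\big)^\mu+O(|x|^{\mu+1}).$$
So $\Phi$ changes by
$$(\gamma_0/\cos\alpha)^\mu\sum_j\omega_jc_j\,\ell_j(x)^\mu+O(|x|^{\mu+1}).$$
The powers $\ell_j^\mu$ span, so rational $c_j$ can make $\Phi$ agree with $F$ in degree $\mu$ without changing lower degrees. The required blocks exist by Lemma 8 and can be found by enumeration. Do this for $\mu=2,\dots,M$. ∎

### B.3 Correctness of the Reduction

**Walls.** The zero set of each wall gap is a line or a circle of radius at least $2$. Take the parallel line or concentric circle at distance $1$ on the negative side. It is tangent to the home disc in direction $-\nu$, which is not the direction of any neighbour. The point of tangency is therefore at positive distance from all other home discs.

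The *wall* is a short closed piece of this line or circle around the point of tangency, chosen disjoint from the other home discs. For small displacements, the distance from the centre of the disc to its wall is at least $1$ exactly when the gap is non-negative. It is greater than $1$ exactly when the gap is positive.

**Posts.** For every disc, including the keys, choose a rational unit vector $e$ such that none of $\pm e,\pm e^\perp$ points to a neighbour. Place four point obstacles in these directions, at distance $1+\varepsilon$ from the home centre.

If $|w|=2\varepsilon$, then one of the four directions, say $e$, has $e\cdot w\ge\sqrt2\,\varepsilon$. For small $\varepsilon$ this gives
$$|w-(1+\varepsilon)e|^2\le1+(2-2\sqrt2)\varepsilon+O(\varepsilon^2)<1 .$$
So a weakly safe run that starts in the *chamber*, where all displacements have norm less than $2\varepsilon$, stays there. For small $\varepsilon$, no post is touched when all displacements have norm less than $\varepsilon$.

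The obstacle set consists of the walls, the posts and the point at the stop. Choose a rational $\varepsilon>0$ so small that, in addition, the following hold throughout the chamber.

- The point $(x,g)$ lies in a box around $0$ on which $\Psi$ is defined and increasing in every gap.
- We have $|x|\le\delta$ and $|\Phi(x)-F(x)|\le|x|^M$.
- Apart from the posts, weak safety is equivalent to $g\ge0$ and $\Psi\le0$, and safety is equivalent to the strict inequalities.

*Proof of Proposition 2.* For the first assertion, consider the configuration with key coordinates $x$ and every gap equal to $|x|^{M+2}$. It depends analytically on $x$, because $M$ is even. Let $\Lambda(x)$ be its Taylor polynomial of degree $M+2$. This map has rational coefficients and places the keys exactly at $x$. At $\Lambda(x)$ we have
$$g_i=|x|^{M+2}+O(|x|^{M+3}),\qquad \Psi=F(x)+O(|x|^{M+1}).$$
For small $\delta'$ and $|x|\le\delta'$, all displacements have norm less than $\varepsilon$. After decreasing $\delta'$, the two estimates show that $\Lambda(x)$ is safe for every nonzero $x\in S^-(F,\delta')$. The home configuration $\Lambda(0)$ is weakly safe.

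The derivative of $\Lambda$ at $0$ is the linearized motion with $g=0$. For the velocities of an aligned run, it gives every non-key disc speed at most $0.9$. By continuity, $\Lambda$ maps aligned runs in the $\delta'$-ball to runs if $\delta'$ is small enough.

For the second assertion, a weakly safe run from $\Lambda(x_s)$ stays in the chamber. Its key coordinates form a run from $x_s$ to $x_t$, along which
$$\Phi(x)=\Psi(x,0)\le\Psi(x,g)\le0 .$$
So $x\in S^+(F,\delta)$ at all times. If the run is safe, then $\Phi(x)<0$, and so $x\ne0$.

All the smallness requirements on the walls, on $\varepsilon$ and on $\delta'$ are first-order conditions on semi-algebraic data over $\mathbb Q$. Suitable values can therefore be found with Tarski's procedure.

Finally, suppose that algebraic arcs are allowed. Carry out degree $2$ of Lemma 9 as before. This step does not depend on $F$, which has no quadratic part. Then add just one more cam to each tuning edge, with wall gap
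$$\sum_{\mu=3}^Mc_\mu\xi^\mu-\zeta .$$
By (14), changing $c_\mu$ by $c$ changes the transfer map by $-2\psi_1cs^\mu+O(s^{\mu+1})$. So these cams suffice for degrees $3,\dots,M$ in Lemma 9.

The zero set of this gap has curvature zero at the origin. A short piece of its parallel curve at distance $1$ therefore serves as a wall in the same way as before. It is an algebraic arc of degree bounded in terms of $M$. The number of cams, and hence the scale factor and $n$, now depend only on $m$ and $M$. Each disc contributes at most six obstacles. ∎
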